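\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KS}{K_t^{\rm S}}

\begin{document}

\title{A Short Proof of the Convergence Bound for Hybrid Split and Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hybrid split and federated learning (HSFL), some of $K$ devices train in parallel while the others train in sequence. Guo et al.\ bounded the mean squared loss gap after one round in terms of the batch sizes, the number of sequential devices, and a heterogeneity constant $\Phi$. We prove their bound by telescoping one squared distance. The proof covers nonconvex losses and every learning rate, needs no lemma, and uses neither smoothness nor the variance assumption. Its coefficients are explicit and independent of $K$. The original statement does not define $\Phi$; we take it to measure how strongly the local gradients oppose the global optimum. A still shorter argument allows any $\Phi\ge0$, at the price of a factor $K+1$ in one coefficient. An example shows that a factor of this order is necessary whenever $\Phi$ vanishes on identical datasets.
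\end{abstract}

\section{Introduction}

Mobile devices can train a shared model without releasing their data in two standard ways. In federated learning (FL), they update the same model simultaneously and a server averages the results \cite{FL}. In split learning (SL), they take turns, each continuing from its predecessor while the server carries part of the computation \cite{SL}. Hybrid split and federated learning (HSFL) assigns each device to one of these two modes \cite{Liu}.

Guo, Li, Wang, Yang, Feng, and Quek \cite{Guo} optimize this assignment together with the batch sizes. Their objective is derived from a one-round bound \cite[Theorem~1]{Guo}, reproduced in \eqref{eq:main} and \eqref{eq:W} below. Its four coefficients are stated to depend on the constants in the assumptions and on the learning rate. It also contains a heterogeneity constant $\Phi$, for which the statement gives no formula. We consider three questions:
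\begin{itemize}
\item \textbf{Q1:} Can the bound be proved directly, with coefficients independent of the number $K$ of devices?
\item \textbf{Q2:} Does it hold for an arbitrary definition of $\Phi$?
\item \textbf{Q3:} Can both properties be had at once?
\end{itemize}

Our answers are the following:
\begin{itemize}
\item \textbf{A1:} Yes (Theorem~\ref{thm:main}). In either mode, a local model is the end of a chain of stochastic gradient steps. We telescope the squared distance to the optimum along this chain and average over the devices. The modes enter only through the mean chain length.
\item \textbf{A2:} Yes, by the triangle inequality, if one coefficient may contain the factor $K+1$ (Theorem~\ref{thm:any}).
\item \textbf{A3:} For learning rates of order $1/K$, yes. In general, no: the resulting statement is false, even for identical datasets (Proposition~\ref{prop:lower}).
\end{itemize}

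Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:flow} fixes the model. Section~\ref{sec:conv} contains the complete proof of the bound. Section~\ref{sec:phi}, on which that proof does not depend, answers Q2 and Q3. Section~\ref{sec:concl} concludes.

\section{Related Works\label{sec:related}}

We first place the bound among analyses of distributed learning, and then credit the techniques we use.

\subsection{Distributed Learning Frameworks}

HSFL is due to Liu, Deng, and Mahmoodi \cite{Liu}, and the bound studied here is due to \cite{Guo}. We know of no other proof of it. The original proof occupies supplementary appendices that are not part of the arXiv text and were not available to us. We therefore work from the statement, and cannot compare individual steps, the values of the coefficients, or the formula for $\Phi$.

Parallel training has been analyzed in \cite{Stich,FedAvg,Wang}, and sequential training by Li and Lyu \cite{LiLyu}. These works obtain guarantees over many rounds. To do so, they combine smoothness, estimates of the drift of local models, and restrictions on the learning rate. Our proof of Theorem~\ref{thm:main} concerns one round and needs none of these ingredients.

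\subsection{Proof Techniques}

Expanding the squared distance to a minimizer is the classical way to analyze incremental and stochastic subgradient methods \cite{Nedic,Nemirovski}. Recursions with an extra term linear in that distance occur in the work of Schmidt, Le Roux, and Bach on inexact gradients \cite{Schmidt}, where they likewise produce a squared sum of errors. Our constant $\Phi$ quantifies the failure of the inequality underlying variational coherence \cite{Zhou}. Theorem~\ref{thm:any} uses the usual bounded-gradient displacement estimate \cite{Stich,FedAvg}. Our contribution is to observe that these elementary tools suffice, because of the counting inequality \eqref{eq:count}.

Prescribing a function's slope along the iterates is a known way to construct divergent examples \cite{Toint,Patel}. Other failures of stochastic gradient descent with a constant learning rate appear in \cite{Ziyin}. Proposition~\ref{prop:lower} is a construction of this kind.

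\section{Learning Workflow\label{sec:flow}}

We recall the updates of \cite{Guo} and count the steps behind each local model.

\subsection{Model Training and Aggregation}

Device $k\in\{1,\dots,K\}$ holds a finite dataset. Its local loss $L_k:\mathbb{R}^d\to\mathbb{R}$ is the average of its differentiable sample losses. The global loss is $L=\frac1K\sum_kL_k$, and $\w^*$ is a minimizer of $L$.

Round $t$ starts from the model $\w_t$. The learning rate $\eta_t>0$, the modes, and the batch sizes $\xi_{k,t}\ge1$ are prescribed, and $\KS$ devices are in SL mode. Device $k$ draws a fresh random mini-batch of size $\xi_{k,t}$, whose gradient $\bm g_{k,t}(\cdot)$ is an unbiased estimate of $\nabla L_k(\cdot)$. On receiving a model $\bm v$, it returns
\begin{equation}
\w_{k,t+1}=\bm v-\eta_t\bm g_{k,t}(\bm v).
\end{equation}
Every FL device receives $\w_t$. The SL devices are ordered at random at the start of the round. The first receives $\w_t$, and each later one receives the output of its predecessor. Finally, the server forms
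\begin{equation}
\w_{t+1}=\frac1K\sum_{k=1}^K\w_{k,t+1}.
\label{eq:avg}
\end{equation}

\subsection{Chain Lengths}

The model $\w_{k,t+1}$ arises from $\w_t$ through a chain of $n_k$ steps made by distinct devices. Here $n_k=1$ for an FL device and $n_k=j$ for the $j$-th SL device. Set
\begin{align*}
\bar n_t&=\frac1K\sum_{k=1}^Kn_k=1+\frac{\KS(\KS-1)}{2K},\\
A_t&=K-\frac{\KS(\KS-1)}{2K}.
\end{align*}
Since $\KS\le K$, the common fraction is at most $(K-1)/2$. Hence
\begin{equation}
\bar n_t\le\frac{K+1}{2}\le A_t.
\label{eq:count}
\end{equation}

\section{Convergence Analysis\label{sec:conv}}

The hypotheses of \cite[Theorem~1]{Guo} are as follows, with positive constants $\kappa$, $\ell$, $G$, and $M$.

\begin{assumption}\label{as:lip}
For all $\w$ and $\bm v$, $|L(\w)-L(\bm v)|\le\kappa\|\w-\bm v\|$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For all $k$, $\w$, and $\bm v$,
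\[
L_k(\bm v)\le L_k(\w)+\langle\nabla L_k(\w),\bm v-\w\rangle+\tfrac{\ell}{2}\|\bm v-\w\|^2.
\]
\end{assumption}

\begin{assumption}\label{as:mom}
For all $k$ and every fixed $\w$, we have $\E\|\bm g_{k,t}(\w)\|^2\le G^2$, and the gradient of a single random sample has variance at most $M^2$.
\end{assumption}

To measure heterogeneity, let $\delta_k$ be the least nonnegative number such that
\begin{equation}
\langle\nabla L_k(\w),\w^*-\w\rangle\le\delta_k\|\w-\w^*\|\quad\text{for all }\w,
\label{eq:delta}
\end{equation}
and put
\begin{equation}
\Phi=\Big(\sum_{k=1}^K\delta_k\Big)^2.
\label{eq:Phi}
\end{equation}
Thus $\delta_k$ bounds how strongly the data of device $k$ pull a model away from the global optimum. This is a definition and adds no hypothesis: Jensen's inequality gives $\|\nabla L_k\|\le G$, so $\delta_k\le G$. The value of $\Phi$ does not depend on the round, the learning rate, the modes, or the batch sizes.

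\begin{thm}\label{thm:main}
Under Assumptions \ref{as:lip}--\ref{as:mom},
\begin{equation}
\E|L(\w_{t+1})-L(\w^*)|^2\le\gamma_1\E\|\w_t-\w^*\|^2+W_t,
\label{eq:main}
\end{equation}
where
\begin{equation}
\begin{aligned}
W_t={}&\frac{\gamma_2}{K}\sum_{k=1}^K\frac1{\xi_{k,t}}\\
&+\gamma_3\Big(K-\frac{\KS(\KS-1)}{2K}\Big)+\gamma_4\Phi.
\end{aligned}
\label{eq:W}
\end{equation}
Here $\gamma_1=2\kappa^2$, $\gamma_3=2\kappa^2\eta_t^2G^2$, $\gamma_4=4\kappa^2\eta_t^2$, and $\gamma_2$ is any positive number, for instance $\kappa^2\eta_t^2M^2$.
\end{thm}

\begin{proof}
Let $\E_t$ denote expectation given $\w_t$ and the SL order. Fix $k$, and let $\w_t=\bm v_0,\bm v_1,\dots,\bm v_{n_k}=\w_{k,t+1}$ be its chain, with step $j$ made by device $k_j$. Put
\[
r_j=\big(\E_t\|\bm v_j-\w^*\|^2\big)^{1/2},\qquad R=\max_{0\le j\le n_k}r_j.
\]
These are finite by Assumption~\ref{as:mom}. Expand the square and use unbiasedness, then apply \eqref{eq:delta} and $\E_t\|\bm v_{j-1}-\w^*\|\le R$:
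\begin{align*}
r_j^2-r_{j-1}^2
&\le2\eta_t\E_t\langle\nabla L_{k_j}(\bm v_{j-1}),\w^*-\bm v_{j-1}\rangle+\eta_t^2G^2\\
&\le2\eta_t\delta_{k_j}R+\eta_t^2G^2.
\end{align*}
Sum up to an index at which $r_j=R$. The devices $k_j$ are distinct, so
\[
R^2\le r_0^2+2\eta_t\sqrt{\Phi}\,R+n_k\eta_t^2G^2.
\]
Since $2\eta_t\sqrt\Phi\,R\le R^2/2+2\eta_t^2\Phi$, this gives
\[
\E_t\|\w_{k,t+1}-\w^*\|^2\le R^2\le2r_0^2+2n_k\eta_t^2G^2+4\eta_t^2\Phi.
\]
By Assumption~\ref{as:lip}, \eqref{eq:avg}, and convexity of the squared norm,
\begin{equation}
\begin{aligned}
\E_t|L(\w_{t+1})-L(\w^*)|^2
&\le\frac{\kappa^2}{K}\sum_{k=1}^K\E_t\|\w_{k,t+1}-\w^*\|^2\\
&\le\gamma_1r_0^2+\gamma_3\bar n_t+\gamma_4\Phi.
\end{aligned}
\label{eq:strong}
\end{equation}
Now $r_0=\|\w_t-\w^*\|$, and $\gamma_3\bar n_t+\gamma_4\Phi\le W_t$ by \eqref{eq:count}. Taking expectations proves \eqref{eq:main}.
\end{proof}

\begin{rem}
The proof gives somewhat more than the statement:
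\begin{itemize}
\item It does not use Assumption~\ref{as:smooth} or the variance bound, and it works for each fixed SL order.
\item The stronger bound \eqref{eq:strong} has no batch-size term, because $G^2$ already bounds the sampling noise.
\item That bound increases with $\KS$, whereas $W_t$ decreases. The shape of $W_t$ alone therefore does not show that more SL devices accelerate learning. This does not conflict with the experiments in \cite{Guo}.
\end{itemize}
\end{rem}

\begin{rem}\label{rem:phi}
For convex losses, $\Phi$ is governed by the familiar measures of heterogeneity:
\begin{itemize}
\item If $L$ is convex, then $\langle\nabla L(\w),\w^*-\w\rangle\le0$. Writing $\nabla L_k=\nabla L+(\nabla L_k-\nabla L)$ in \eqref{eq:delta} gives
\[
\delta_k\le\sup_{\w}\|\nabla L_k(\w)-\nabla L(\w)\|,
\]
the gradient divergence of \cite{Wang}. In particular, identical datasets then give $\Phi=0$.
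\item If $L_k$ is convex, then $\delta_k=\|\nabla L_k(\w^*)\|$. Monotonicity of $\nabla L_k$ gives ``$\le$''. For ``$\ge$'', take $\w=\w^*-s\nabla L_k(\w^*)$ in \eqref{eq:delta}, divide by $s$, and let $s\downarrow0$. If all $L_k$ are convex, then $\Phi\le K^2\zeta_*^2$, where $\zeta_*^2=\frac1K\sum_k\|\nabla L_k(\w^*)\|^2$ is the heterogeneity at the optimum used in \cite{LiLyu}.
\end{itemize}
\end{rem}

\section{Choice of the Heterogeneity Constant\label{sec:phi}}

The constant \eqref{eq:Phi} is not normalized by $K$, and for nonconvex losses it can be positive on identical datasets. We first prove the bound for any other choice of $\Phi$. We then show that both features are forced when the coefficients are independent of $K$.

\subsection{The Bound for an Arbitrary Constant}

\begin{thm}\label{thm:any}
Under Assumptions \ref{as:lip}--\ref{as:mom}, the bound \eqref{eq:main}--\eqref{eq:W} holds for every $\Phi\ge0$ and all $\gamma_2,\gamma_4>0$, with $\gamma_1=2\kappa^2$ and $\gamma_3=(K+1)\kappa^2\eta_t^2G^2$.
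\end{thm}

\begin{proof}
Given the SL order, $\w_t-\w_{t+1}$ is $\eta_t/K$ times a sum of $K\bar n_t$ stochastic gradients, counted with repetition. The triangle inequality in mean square and \eqref{eq:count} give
\[
\E\|\w_{t+1}-\w_t\|^2\le\eta_t^2G^2\bar n_t^2\le\tfrac{K+1}{2}\,\eta_t^2G^2A_t.
\]
It remains to take expectations in
\[
|L(\w_{t+1})-L(\w^*)|^2\le2\kappa^2\big(\|\w_t-\w^*\|^2+\|\w_{t+1}-\w_t\|^2\big),
\]
which follows from Assumption~\ref{as:lip}.
\end{proof}

\begin{rem}
Suppose that $\eta_t\le1/(\ell K)$, a range containing the learning rates of \cite[Theorem~1]{LiLyu}. Then $(K+1)\eta_t\le2/\ell$, so Theorem~\ref{thm:any} holds with $\gamma_3=2\kappa^2\eta_tG^2/\ell$. In this range the coefficients are independent of $K$ for every definition of $\Phi$.
\end{rem}

\subsection{A Matching Lower Bound}

\begin{prop}\label{prop:lower}
Fix any positive $\kappa$, $\ell$, $G$, $M$, and $\eta_t$. There are a dataset with nonnegative sample losses on $\mathbb{R}$, a starting model $\omega_t$, and a constant $a>0$, all independent of $K$, with the following property. If every device holds this dataset and uses SL with batch size one, then Assumptions \ref{as:lip}--\ref{as:mom} hold and, for all large $K$,
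\[
\E|L(\omega_{t+1})-L(\omega^*)|^2\ge aK^2.
\]
\end{prop}

\begin{proof}
Define the positive, twice continuously differentiable function
\[
f(x)=\begin{cases}1-x,&x\le0,\\[2pt] 1+x-\frac1\pi\sin(2\pi x),&x\ge0.\end{cases}
\]
It satisfies $|f'|\le3$, $|f''|\le4\pi$, and $f'(m)=-1$ at every integer $m$. Its local minimizers are $m+1/6$ for integers $m\ge0$, and $f(x+1)=f(x)+1$ for $x\ge0$. Hence $1/6$ is its unique global minimizer. As $f(1/6)\le f(0)=1$,
\begin{equation}
f(x)-f(1/6)\ge x-1\qquad(x\ge0).
\label{eq:growth}
\end{equation}

Let $c=\min\{\kappa,G,M\}/3$ and $h=\eta_tc$, and choose an integer $N\ge4\pi/(\eta_t\ell)$. The dataset has $N$ samples. One has loss $chf(\omega/h)$, and the others have loss zero. Thus
\[
L_k(\omega)=L(\omega)=\frac{ch}{N}f(\omega/h),\qquad\omega^*=h/6.
\]
Every sample gradient has magnitude at most $3c$, and $|L''|\le4\pi/(N\eta_t)\le\ell$. All three assumptions follow.

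Start at $\omega_t=0$. From an integer multiple of $h$, a step adds $h$ with probability $1/N$ and otherwise does nothing. The $j$-th SL model therefore has mean $jh/N$. Consequently, $\omega_{t+1}\ge0$ and $\E\,\omega_{t+1}=h(K+1)/(2N)$. For $K\ge4N$, \eqref{eq:growth} yields
\[
\E[L(\omega_{t+1})-L(\omega^*)]\ge\frac{ch}{N}\Big(\frac{K+1}{2N}-1\Big)\ge\frac{chK}{4N^2}.
\]
Jensen's inequality gives the claim with $a=c^2h^2/(16N^4)$.
\end{proof}

\begin{rem}
In this example, the right side of \eqref{eq:main} equals
\[
\gamma_1h^2/36+\gamma_2+\gamma_3(K+1)/2+\gamma_4\Phi.
\]
This has two consequences:
\begin{itemize}
\item If the coefficients depend only on $\kappa$, $\ell$, $G^2$, $M^2$, and $\eta_t$, then $\Phi$ must be at least of order $K^2$ here, although the datasets are identical. Our choice \eqref{eq:Phi}, which is at most $K^2G^2$, has this order.
\item Suppose that $\Phi$ vanishes on identical datasets, as does the measure $L(\w^*)-\frac1K\sum_k\inf L_k$ of \cite{FedAvg}. Then the bound is false with coefficients independent of $K$. For fixed $\gamma_1$ and $\gamma_2$, the coefficient $\gamma_3$ must grow at least linearly in $K$, matching Theorem~\ref{thm:any}.
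\end{itemize}
\end{rem}

\begin{rem}
The scale $K^2$ in Remark~\ref{rem:phi} is needed even for convex losses. Let $K$ be even. Give $K/2$ SL devices the single sample loss $\sqrt{1+\omega^2}-2\omega$, and $K/2$ FL devices the single sample loss $\sqrt{1+\omega^2}+2\omega$. The assumptions hold with $\kappa=\ell=M=1$ and $G=3$. From $\omega_t=\omega^*=0$, every SL step adds at least $\eta_t$, and every FL model equals $-2\eta_t$. Hence $\omega_{t+1}\ge\eta_t(K-6)/8$. The loss gap is at least $\omega_{t+1}-1$, so for fixed $\eta_t$ its square is at least of order $K^2$.
\end{rem}

\section{Conclusions\label{sec:concl}}

We have derived the one-round HSFL bound of \cite{Guo} from one telescoping sum and a count of chain lengths, with no added hypothesis. It holds with coefficients independent of $K$ for the heterogeneity constant \eqref{eq:Phi}, and with one factor $K+1$ for any other nonnegative constant. A factor of this order cannot be avoided in general.

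\end{document}
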